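\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{case}{Case}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of an Abelian theorem]{A short proof of the sharp Abelian theorem of Biret, Broniatowski and Cao}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Biret, Broniatowski and Cao found equivalents for the mean and all centered moments of the Esscher transform of a density with a smooth, nearly log-concave upper tail, under conditions of regular or rapid variation. We give a short proof of their theorem under weaker hypotheses. A single estimate, obtained from Taylor's formula of order three, covers both types of variation and all moments. It also gives their equivalent for the moment generating function and their Gaussian limit.
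\end{abstract}
\maketitle

\section{Introduction}

Consider a probability density $p$ on $\mathbb{R}$ whose moment generating function
\[
\Phi(t):=\int_{\mathbb{R}}e^{tx}p(x)\,dx
\]
is finite for all $t>0$. Let $\mathcal{X}_t$ be a random variable with the tilted density, or Esscher transform,
\[
\pi_t(x):=e^{tx}p(x)/\Phi(t).
\]
Its mean, centered moments and variance are written
\[
m(t):=\mathbb{E}\mathcal{X}_t,\qquad
\mu_j(t):=\mathbb{E}(\mathcal{X}_t-m(t))^j,\qquad
s^2(t):=\mu_2(t).
\]

Biret, Broniatowski and Cao \cite[Theorem 1]{BBC} gave equivalents for all these functions as $t\to\infty$, under conditions on the upper tail of $p$ which are recalled in Section \ref{hyp} and are modelled on those of Juszczak and Nagaev \cite{JN}. The first three moments had been treated by Cao \cite{Cao}, and the result is applied in \cite{BBC2} to conditioning on extreme deviations. For the asymptotic normality of $\mathcal{X}_t$ under related hypotheses, see Feigin and Yashchin \cite{FY} and Balkema, Kl\"uppelberg and Resnick \cite{BKR}. A Gaussian limit does not give equivalents for the odd centered moments, which depend on the next term of the approximation.

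The only proof of the full theorem that we know is that of \cite{BBC}, which goes through nine lemmas and three corollaries. The present one needs two short lemmas, for three reasons. First, no fourth order term has to be estimated: the Lagrange remainder of order three is itself the required correction. Second, in the variable $t$ the regularly and rapidly varying cases satisfy one and the same condition, so nothing is estimated twice. Third, we bound an absolute error for the density instead of a relative error for each moment, so that even and odd moments come from one formula.

We keep from \cite{BBC} the use of Laplace's method and of concavity for the tails. The substitution $x=\psi(u)$, on which Lemma \ref{main} rests, is used in \cite{BBC} and \cite{Cao} for the rapidly varying case. The cubic correction to Laplace's approximation is classical; see for instance \cite{Johnson} and \cite{Kat} for posterior densities.

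\section{Notation and hypotheses}\label{hyp}

Throughout the paper
\begin{equation}\label{p}
p(x)=\exp(-g(x)+q(x)),\qquad x>0,
\end{equation}
where $q$ is bounded, $g$ is convex and three times differentiable, and $g(x)/x\to\infty$ as $x\to\infty$. Nothing is required of $p$ on $(-\infty,0]$. For every $t>0$, $\Phi(t)$ and all moments of $\mathcal{X}_t$ are then finite.

The function $h:=g'$ tends to infinity. We assume that $h'(x)>0$ for large $x$, so that $h$ has a twice differentiable inverse $\psi$ near infinity. For large $t$ the concave function
\[
x\mapsto K(x,t):=tx-g(x),\qquad x>0,
\]
is maximal at $\hat x:=\psi(t)$. Define two more functions of $t$ by
\begin{equation}\label{def}
\hat\sigma:=h'(\hat x)^{-1/2}=\psi'(t)^{1/2},\qquad
\kappa:=-h''(\hat x)\,\hat\sigma^3=\psi''(t)/\hat\sigma^3.
\end{equation}
We write $\varphi$ for the standard normal density, $M_k$ for its moment of order $k$, and $RV(\alpha)$ for the class of eventually positive functions which vary regularly at infinity with index $\alpha$.

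Our hypothesis is that, for some $a>0$ and $b>0$,
\begin{equation}\label{H}
t\hat\sigma(t)\in RV(a),\qquad |\kappa(t)|\in RV(-b),\qquad q(\psi(t))=o(\kappa(t)).\tag{H}
\end{equation}

In \cite{BBC}, $g$ is moreover positive and four times differentiable, and one of the following two cases is assumed in place of \eqref{H}. In both, $c>0$ is a constant, $\epsilon$ is twice differentiable and tends to $0$ at infinity, and we also allow $q\equiv0$.

\begin{case}[Regular variation]\label{c1}
For some $\beta>0$,
\[
h(x)=cx^\beta\exp\int_1^x\frac{\epsilon(u)}{u}\,du,\qquad
x\epsilon'(x)=O(1),\qquad x^2\epsilon''(x)=O(1).
\]
Further, $|h''|\in RV(\theta)$ with $\theta\le\beta-2$, and $|q|\in RV(\eta)$ with $\eta<\theta-\frac{3\beta}2-\frac32$.
\end{case}

\begin{case}[Rapid variation]\label{c2}
The inverse of $h$ satisfies
\[
\psi(t)=c\exp\int_1^t\frac{\epsilon(u)}{u}\,du,\qquad
\frac{t\epsilon'(t)}{\epsilon(t)}\to0,\qquad \frac{t^2\epsilon''(t)}{\epsilon(t)}\to0.
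\]
Further, $|q\circ\psi|\in RV(\eta)$ with $\eta<-\frac12$.
\end{case}

The eventual positivity of $h'$ is automatic here, since $h'(x)=(\beta+\epsilon(x))h(x)/x$ in Case \ref{c1} and $h'(\psi(t))\psi'(t)=1$ in Case \ref{c2}. Lemma \ref{cases} below shows that each case implies \eqref{H}.

\begin{example}
If $h(x)=e^x$ and $q\equiv0$, then $\psi(t)=\log t$ and $\hat\sigma=-\kappa=t^{-1/2}$. Thus \eqref{H} holds with $a=b=1/2$.
\end{example}

\begin{example}\label{osc}
Let $q\equiv0$, and let $h$ be smooth, positive and increasing, with $h'(x)\to1$ and
\[
h''(x)=x^{-3}+x^{-4}\sin(x^2)\quad\text{for large }x.
\]
The ratios $r_i:=x^ih^{(i)}/h$, $i=1,2,3$, are bounded near infinity, and $\epsilon:=r_1-1\to0$. Since $x\epsilon'$ and $x^2\epsilon''$ are polynomials in $r_1,r_2,r_3$, Case \ref{c1} holds with $\beta=1$ and $\theta=-3$. We return to this example in Remark \ref{fourth}.
\end{example}

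\section{An Abelian-type theorem}

The three statements below contain Theorems 1, 2 and 3 of \cite{BBC} respectively.

\begin{theorem}\label{T1}
Let $p$ be as in \eqref{p} and assume \eqref{H}, which holds in particular in Cases \ref{c1} and \ref{c2}. Then, as $t\to\infty$,
\[
m(t)\sim\psi(t),\qquad s^2(t)\sim\psi'(t),\qquad \mu_3(t)\sim\psi''(t),
\]
and for each integer $j>3$
\[
\mu_j(t)\sim
\begin{cases}
M_j\,s^j(t) & \text{if $j$ is even},\\[4pt]
\dfrac{M_{j+3}-3jM_{j-1}}{6}\,\mu_3(t)\,s^{j-3}(t) & \text{if $j$ is odd}.
\end{cases}
\]
\end{theorem}

The same proof evaluates $\Phi$, with relative error $o(\kappa)$ where \cite{BBC} states $o(1)$.

\begin{theorem}\label{T2}
If $p$ is as in \eqref{p} and \eqref{H} holds, then, as $t\to\infty$,
\[
\Phi(t)=\sqrt{2\pi}\,\hat\sigma\,e^{K(\hat x,t)}\,(1+o(\kappa)).
\]
\end{theorem}

\begin{theorem}\label{T3}
If $p$ is as in \eqref{p} and \eqref{H} holds, then the law of $(\mathcal{X}_t-m(t))/s(t)$ tends weakly to the standard normal law as $t\to\infty$.
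\end{theorem}

\begin{remark}
In \cite{BBC}, $\mu_j$ is introduced both as $(\log\Phi)^{(j)}$ and as the centered moment. The two agree for $j=2,3$ but differ in general for $j\ge4$. The proof given there computes centered moments, and the statement must be read in this way: Theorem \ref{T1} gives $(\log\Phi)^{(4)}=\mu_4-3s^4=o(s^4)$, which is not equivalent to $M_4s^4$.
\end{remark}

\begin{remark}\label{fourth}
Avoiding the fourth derivative of $g$ also closes a gap at $\beta=1$. The fourth order remainder is handled in \cite{BBC} by Lemma 6 of that paper, whose conclusion implies $\hat\sigma h'''(\hat x)/h''(\hat x)\to0$. In Example \ref{osc} this quantity equals $2\cos(\hat x^2)+o(1)$. That lemma therefore fails for this example, whereas Theorem \ref{T1} applies.
\end{remark}

All three theorems follow from Lemma \ref{main}. Lemma \ref{cases} serves only to check \eqref{H} in the setting of \cite{BBC}.

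\section{Appendix: Proofs}

Besides elementary calculus and probability, we use three standard facts on regular variation \cite[Sections 1.3 and 1.5]{BGT}. Let $F\in RV(\alpha)$.
\begin{itemize}
\item[(R1)] If $G\in RV(\gamma)$ and $r\in\mathbb{R}$, then $FG^r\in RV(\alpha+r\gamma)$; if also $G\to\infty$, then $F\circ G\in RV(\alpha\gamma)$. If $\alpha>0$ and $F$ is continuous and strictly increasing near infinity, its inverse belongs to $RV(1/\alpha)$.
\item[(R2)] $F(t)=t^{\alpha+o(1)}$.
\item[(R3)] If $0\le r(t)=o(t)$, then $F(u)/F(t)\to1$ uniformly for $|u-t|\le r(t)$.
\end{itemize}
Limits are taken as $t\to\infty$, and inequalities are asserted for large $t$.

\begin{lemma}\label{cases}
Each of Cases \ref{c1} and \ref{c2} implies \eqref{H}.
\end{lemma}

\begin{proof}
\textit{Case \ref{c1}.} Here $\psi\in RV(1/\beta)$ and $h'(x)\sim\beta h(x)/x\in RV(\beta-1)$. By \eqref{def} and (R1), the first two conditions in \eqref{H} hold with
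\[
a=\frac{\beta+1}{2\beta}>0,\qquad b=\frac{3(\beta-1)-2\theta}{2\beta}\ge a.
\]
The third follows from (R2), since $|q\circ\psi|$ vanishes or has index $\eta/\beta<-b$.

\textit{Case \ref{c2}.} Logarithmic differentiation of $\psi'(t)=\psi(t)\epsilon(t)/t$ gives
\[
t\hat\sigma\kappa=\frac{t\psi''(t)}{\psi'(t)}=\epsilon(t)+\frac{t\epsilon'(t)}{\epsilon(t)}-1\longrightarrow-1.
\]
Integrating $\psi''/\psi'$ from $t$ to $\lambda t$ shows that $\psi'\in RV(-1)$. Hence $t\hat\sigma\in RV(1/2)$ and $|\kappa|\sim1/(t\hat\sigma)\in RV(-1/2)$. The third condition follows from (R2), since $\eta<-1/2$.
\end{proof}

From now on $x$ and $y$ are related by $x=\hat x+\hat\sigma y$. Put
\[
f_t(y):=\frac{1}{\sqrt{2\pi}}\,e^{tx-K(\hat x,t)}p(x),\qquad y\in\mathbb{R}.
\]
This function is proportional to the density of $Y_t:=(\mathcal{X}_t-\hat x)/\hat\sigma$.

\begin{lemma}\label{main}
Under \eqref{H} we have $\hat\sigma=o(\hat x)$ and, for each integer $k\ge0$,
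\begin{equation}\label{L1}
\int_{\mathbb{R}}|y|^k\left|f_t(y)-\varphi(y)\Big(1+\frac{\kappa y^3}{6}\Big)\right|dy=o(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\delta<\min(a,b/3)$ and let $L:=t^\delta$. By (R2),
\[
L/\hat\sigma=o(t),\qquad \kappa L^3\to0,\qquad e^{-L/2}=o(\kappa).
\]

\textit{Step 1: $|y|\le L$.} The mean value theorem and (R3), applied to $\psi'=\hat\sigma^2$, give
\[
\psi(t\pm2L/\hat\sigma)-\hat x\sim\pm2L\hat\sigma.
\]
So every $\xi$ with $|\xi-\hat x|\le L\hat\sigma$ equals $\psi(u)$ for some $u$ with $|u-t|\le2L/\hat\sigma=o(t)$. In particular $\hat x-L\hat\sigma>0$, which proves $\hat\sigma=o(\hat x)$.

The function $|h''\circ\psi|=|\kappa|\hat\sigma^{-3}$ varies regularly. Being a derivative with no zero near infinity, $h''$ has constant sign there. Applying (R3) to $|h''\circ\psi|$ and to $|\kappa|$, we get, uniformly in such $\xi$,
\[
h''(\xi)=h''(\hat x)(1+o(1)),\qquad q(\xi)=o(\kappa(u))=o(\kappa(t)).
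\]
Since $h(\hat x)=t$, Taylor's formula gives, for some $\xi$ between $\hat x$ and $x$,
\begin{equation}\label{D}
D(y):=K(x,t)-K(\hat x,t)=-\frac{y^2}{2}-\frac{h''(\xi)\hat\sigma^3y^3}{6}
=-\frac{y^2}{2}+\frac{\kappa y^3}{6}(1+o(1)),
\end{equation}
uniformly for $|y|\le L$. Therefore $f_t(y)=\varphi(y)e^w$, where
\[
w:=D(y)+\frac{y^2}{2}+q(x)=\frac{\kappa y^3}{6}+o(\kappa)(1+|y|^3).
\]
As $\kappa L^3\to0$, $w$ tends to $0$ uniformly, so $e^w=1+w(1+o(1))$. On $[-L,L]$ the integrand in \eqref{L1} is thus uniformly $o(\kappa)\,|y|^k(1+|y|^3)\varphi(y)$, and its integral is $o(\kappa)$.

\textit{Step 2: $|y|>L$.} On the half-line where $x>0$ the function $D$ is concave, with $D(0)=0$ and, by \eqref{D}, $D(\pm L)=-L^2/2+o(1)\le-L$. Hence $D(y)\le-|y|$ when $|y|>L$ and $x>0$. Since $q$ is bounded, $f_t(y)\le Ce^{-|y|}$ there, with $C$ independent of $t$. A bound of the same form holds for $\varphi(y)|1+\kappa y^3/6|$ on all of $\mathbb{R}$. These terms contribute at most a constant times
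\[
\int_L^\infty y^ke^{-y}\,dy=O(e^{-L/2})=o(\kappa).
\]

There remains the contribution of $f_t$ for $x\le0$. Once $t\hat x\ge k$, the function $x\mapsto(\hat x-x)^ke^{tx}$ is nondecreasing on $(-\infty,0]$, so it is at most $\hat x^k$ there. Also $K(\hat x,t)\ge K(1,t)=t-g(1)$, and $\int p=1$. Consequently
\[
\int_{\{x\le0\}}|y|^kf_t(y)\,dy\le\hat x^k\,\hat\sigma^{-k-1}e^{g(1)-t}.
\]
This is $o(\kappa)$, because by (R2) the functions $1/\hat\sigma$, $1/|\kappa|$ and $\psi'$, and hence $\hat x=\psi$, are bounded by powers of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{main} with $k=0$ gives
\begin{equation}\label{mass}
\int_{\mathbb{R}}f_t(y)\,dy=1+o(\kappa).
\end{equation}
Using the lemma again and dividing by \eqref{mass}, we obtain for every $k$
\[
\mathbb{E}Y_t^k=M_k+\frac{\kappa}{6}M_{k+3}+o(\kappa).
\]
In particular $\mathbb{E}Y_t=\kappa/2+o(\kappa)\to0$, so $m(t)=\hat x+\hat\sigma\,\mathbb{E}Y_t\sim\hat x=\psi(t)$. For $j\ge2$ the binomial formula yields
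\begin{align*}
\frac{\mu_j(t)}{\hat\sigma^j}=\mathbb{E}(Y_t-\mathbb{E}Y_t)^j
&=\mathbb{E}Y_t^j-j\,\mathbb{E}Y_t\;\mathbb{E}Y_t^{j-1}+O(\kappa^2)\\
&=M_j+\frac{M_{j+3}-3jM_{j-1}}{6}\,\kappa+o(\kappa).
\end{align*}
Taking $j=2$ gives $s^2\sim\hat\sigma^2=\psi'$, and then $\mu_j\sim M_js^j$ for every even $j$. For odd $j\ge3$ we have $M_j=0$ and $M_{j+3}=(j+2)jM_{j-1}$, so the coefficient of $\kappa$ is $j(j-1)M_{j-1}/6>0$. It equals $1$ for $j=3$, whence $\mu_3\sim\kappa\hat\sigma^3=\psi''$. The formula for odd $j>3$ now follows from $\kappa\hat\sigma^j\sim\mu_3s^{j-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The integral in \eqref{mass} equals $\Phi(t)e^{-K(\hat x,t)}/(\sqrt{2\pi}\,\hat\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By \eqref{L1} with $k=0$ and \eqref{mass}, the density of $Y_t$ tends to $\varphi$ in $L^1(\mathbb{R})$. Since
\[
\frac{\mathcal{X}_t-m(t)}{s(t)}=\frac{\hat\sigma}{s(t)}\,(Y_t-\mathbb{E}Y_t),
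\]
with $\hat\sigma/s(t)\to1$ and $\mathbb{E}Y_t\to0$, this variable has the same limit law as $Y_t$.
\end{proof}

\end{document}
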